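\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\A}{\bm{A}}
\newcommand{\I}{\bm{I}}
\newcommand{\M}{\bm{M}}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\est}{\operatorname{est}}
\newcommand{\claim}[1]{\par\smallskip\noindent\underline{Claim #1:}\ }

\title{Solving Linear Equations on a Network at Nearly the\\ Pseudospectral Krylov Rate without Global Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conjugate gradients and GMRES adapt to the spectrum of a matrix through inner products, each of which involves the whole network. We show that their standard convergence bounds can be attained, up to polylogarithmic factors, by local communication alone. Let $\A$ be any $n\times n$ matrix of norm at most one, not necessarily symmetric or normal, whose sparsity pattern is a synchronous network. Suppose that some unknown polynomial of degree at most $k$ equals $1$ at the origin and has modulus at most $1/2$ on the $\eta$-pseudospectrum of $\A$. Given $n,k,\eta,\epsilon$ and a normalized right-hand side, our randomized solver reaches relative residual $\epsilon$ in $k\cdot\operatorname{polylog}(nk/(\eta\epsilon))$ rounds, whatever the diameter. Messages have $\mathcal{O}(\log n)$ bits, and local computation is not charged. For symmetric matrices the bound is optimal, up to the polylogarithmic factor, for every prescribed union of spectral intervals of length at least $2\eta$. The polynomial may also differ from one neighborhood to another. As a result, on some diagonally dominant systems the solver takes polylogarithmically many rounds while unpreconditioned Krylov methods need $\Omega(\sqrt n)$ iterations.
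\end{abstract}

\section{Introduction}

Consider a network in which each node holds one equation of $\A\bm{x}=\bm{b}$ and must find one unknown. For symmetric diagonally dominant M-matrices (SDDM), Tutunov, Bou Ammar and Jadbabaie~\cite{TBJ} turned the parallel solver of Peng and Spielman~\cite{PS} into a method that communicates only within R-hop neighborhoods. Its running time is linear in the condition number $\kappa$. In their closing discussion they observe that conjugate gradients (CG) is usually the better centralized method, but that its norms and inner products stand in the way of a decentralized version. This paper addresses that obstacle.

The advantage of CG is that it responds to the whole shape of the spectrum. Let $k$ be the least degree of a polynomial that equals $1$ at the origin and is bounded by $1/2$ on small intervals around the eigenvalues. By Greenbaum's theorem~\cite{Gre,MMS}, CG in finite precision converges in $k$ iterations up to a logarithmic factor. The corresponding bound for GMRES on a general matrix uses the pseudospectrum~\cite{TE}. When the spectrum has gaps, $k$ can be much smaller than the $\sqrt\kappa$ of Chebyshev iteration. On a network of diameter $D$, however, $k$ iterations cost about $kD$ rounds.

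Two lines of work reduce this cost. The $s$-step methods compute the inner products of $s$ iterations together~\cite{CG,Car,XAD}, with $s$ limited by the conditioning of a polynomial basis. Hybrid methods estimate the spectrum and then run an iteration that has no inner products~\cite{Man,Saad,GK,NRT}. Both still take global sums, and a single global sum needs $\Omega(D)$ rounds. For Laplacian matrices there are also solvers that take $n^{o(1)}(\sqrt n+D)\log(1/\epsilon)$ rounds~\cite{FGL}, with refinements for particular topologies~\cite{ALH}. These depend on the diameter too, and they rely on diagonal dominance.

\textbf{Contributions:} We give a randomized solver for arbitrary square matrices that runs in $\mathcal{O}(k\log^{20}(nk/(\eta\epsilon)))$ rounds with $\mathcal{O}(\log n)$-bit messages (Theorem~\ref{thm:main}). Here the data are normalized, $k$ is a given upper bound on the degree needed for the $\eta$-pseudospectrum, and local computation is free. The nodes know neither the topology nor the location of the spectrum. To our knowledge, no earlier solver with small messages has a round complexity that is nearly linear in $k$ and independent of $D$, even for SDDM matrices. For symmetric matrices the dependence on $k$ cannot be improved (Proposition~\ref{prop:lower}). The hypothesis is needed only neighborhood by neighborhood, so the solver can be much faster than unpreconditioned CG itself (Proposition~\ref{prop:sep}).

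The network is divided into clusters of radius $k$ times a polylogarithmic factor. Each cluster maintains a region $E$ of the complex plane and generates Krylov vectors with the polynomials orthonormal on $E$, which requires no inner products. One batch of sums over the cluster and its surroundings then certifies that parts of $E$ can be removed. The certificate that removes the origin is an approximate inverse of $\A$ on the cluster.

There are two difficulties. First, a cluster sees only part of $\A$. Hence $E$ need not contain the spectrum, and the basis polynomials may be exponentially large at some eigenvalues. Lemma~\ref{lem:local} shows that this does no harm near the cluster. Second, each batch of sums costs at least $k$ rounds, so only polylogarithmically many are affordable. Lemma~\ref{lem:erosion} shows that so few suffice, by comparing the shrinking regions with a Brownian path.

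\section{Problem Definition \& Notation}

Let $\mathbb{G}=(\mathbb{V},\mathbb{E})$ be an undirected graph with $n\ge2$ nodes. We consider
\[
\A\bm{x}=\bm{b},\qquad \A\in\mathbb{C}^{n\times n},
\]
where $\A_{vv'}=0$ unless $v=v'$ or $\{v,v'\}\in\mathbb{E}$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the spectral norm. For a compact set $E\subset\mathbb{C}$ we put $\|p\|_E=\max_E|p|$. The closed disc of center $z$ and radius $r$ is $\mathbb{D}(z,r)$.

\begin{definition}
The $\eta$-pseudospectrum $\Lambda_\eta(\A)$ is the set of $z\in\mathbb{C}$ for which the least singular value of $z\I-\A$ is at most $\eta$. The \emph{Krylov degree} $k_\eta(\A)$ is the least degree of a polynomial $p$ with $p(0)=1$ and $\|p\|_{\Lambda_\eta(\A)}\le1/2$. It is infinite if there is no such polynomial.
\end{definition}

For $U\subseteq\mathbb{V}$, let $\Nb_r(U)$ be the set of nodes within $r$ hops of $U$. For a matrix $\bm{Y}$, let $\|\bm{Y}\|_U$ be the norm of its restriction to vectors supported on $U$. A product with $\A$ enlarges a support by at most one hop. Thus, for polynomials $f$ and $q$,
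\begin{equation}\label{eq:sub}
\|f(\A)q(\A)\|_U\le\|f(\A)\|_{\Nb_{\deg q}(U)}\,\|q(\A)\|_U .
\end{equation}

\begin{definition}
A \emph{$(k,\eta)$-completion} of $\A$ on $U$ is an $n\times n$ matrix $\A'$ with $\|\A'\|\le1$ and $k_\eta(\A')\le k$ whose columns indexed by $U$ equal those of $\A$.
\end{definition}

If $\|\A\|\le 1$ and $k_\eta(\A)\le k$, then $\A$ is its own completion on every set.

\subsection{Problem Definition}\label{sec:model}

We use the CONGEST model. The nodes have $\mathcal{O}(\log n)$-bit identifiers and start together. In each round a node may send $\mathcal{O}(\log n)$ bits to each neighbor. Local computation is exact and is not charged.

Node $v$ knows row $v$ of $\A$, the entry $[\bm{b}]_v$, and the parameters $n$, $k\ge 1$, $\eta\in(0,1]$ and $\epsilon\in(0,\frac12]$. We assume throughout that
\[
\|\A\|\le1,\qquad \epsilon\le\|\bm{b}\|\le1 .
\]
Polynomial bounds on the data are enough to arrange this, because rescaling affects only $\eta$ and $\epsilon$, which enter logarithmically. Node $v$ must output $[\bm{x}]_v$, where $\|\A\bm{x}-\bm{b}\|\le\epsilon\|\bm{b}\|$.

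We fix
\[
L=\Big\lceil4\log_2\frac{nk}{\eta\epsilon}\Big\rceil+L_0,\qquad\sigma=2^{-L},
\]
where $L_0$ is a large absolute constant that is chosen last. The letters $c$ and $C$ denote positive absolute constants, independent of $L_0$, which may change from line to line.

\section{Background}

\subsection{Regions \& Polynomials}

A \emph{cell} is a closed axis-parallel square of side $\sigma$ with center in $\sigma(\mathbb{Z}+i\mathbb{Z})$. A \emph{region} is a nonempty union of cells whose centers have modulus at most $4$. Every region lies in $\mathbb{D}(0,5)$. We write $\nu_E$ for area measure on $E$, normalized to have mass one. We write $p[z,w]=(p(z)-p(w))/(z-w)$, which is a polynomial in $z$ and $w$.

\begin{lemma}\label{lem:markov}
Let $E$ be a region, $\deg p\le N$, $N\ge1$ and $\beta=2N^2/\sigma$. Then:
\begin{enumerate}
\item[(a)] $\|p'\|_E\le\beta\|p\|_E$, and $|p(w)|\le e^{\beta\dist(w,E)}\|p\|_E$ for all $w\in\mathbb{C}$;
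\item[(b)] $|p[z,w]|\le2\beta\|p\|_E$ for $z,w\in E$;
\item[(c)] $\|p\|_E\le40\beta\|p\|_{L^2(\nu_E)}$.
\end{enumerate}
Part (a) also holds for a finite union of closed intervals of length at least $\ell$, with $\beta=2N^2/\ell$.
\end{lemma}

The next lemma lets us pass from one degree to twice that degree. It is in the spirit of Yulmukhametov's approximation of subharmonic functions~\cite{Yul}. The version needed here has an elementary proof.

\begin{lemma}\label{lem:split}
Let $E$ be a region and $N\ge1$. Every polynomial $p$ of degree at most $2N$ factors as $p=p_1p_2$, with $\deg p_1,\deg p_2\le N$ and
\[
\|p_1\|_E\,\|p_2\|_E\le\exp\big(C\ln^2(N/\sigma)\big)\,\|p\|_E .
\]
\end{lemma}

Both lemmas are proved in the Appendix.

\subsection{Green Functions}

We use the following classical facts~\cite{Ran,PoS}. Their role in matrix iterations is surveyed in~\cite{DTT}. Let $E$ be a compact union of cells, or of discs of a fixed radius. Its Green function $g_E$ with pole at infinity is extended by zero outside the unbounded component of $\mathbb{C}\setminus E$. It is continuous, and
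\[
g_E(w)=\int\ln|w-z|\,d\omega_E(z)+\text{const},
\]
where $\omega_E$ is the equilibrium measure. This measure is the hitting distribution on $E$ of planar Brownian motion started uniformly on a circle enclosing $E$. Define
\[
\Phi^E_N(w)=\max\{|p(w)|:\ \deg p\le N,\ \|p\|_E\le1\}.
\]
Then $\ln\Phi^E_N(w)\le Ng_E(w)$ (the Bernstein--Walsh inequality), and $N^{-1}\ln\Phi^E_N(w)\to g_E(w)$.

\begin{lemma}\label{lem:green}
For every region $E$, $N\ge1$ and $w\in\mathbb{C}$, we have $\ln\Phi^E_N(w)\ge Ng_E(w)-C\ln^2(N/\sigma)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:split} gives
\[
\frac{\ln\Phi^E_{2N}(w)}{2N}\le\frac{\ln\Phi^E_N(w)}{N}+\frac{C\ln^2(N/\sigma)}{2N}.
\]
Sum this over the degrees $N,2N,4N,\dots$ and pass to the limit.
\end{proof}

\subsection{Clusters}

We use the exponential shift clustering of Miller, Peng and Xu~\cite{MPX}, with the overlap bound of~\cite{MPVX}. The Appendix recalls the derivation.

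\begin{lemma}\label{lem:cluster}
For an integer $r\ge1$, in $\mathcal{O}(r\log n)$ rounds the nodes can partition $\mathbb{V}$ into clusters $X$ so that the following holds with probability at least $1-1/(2n)$. Each node belongs to $\mathcal{O}(\log n)$ of the sets $\Nb_r(X)$. Each $\Nb_r(X)$ has a rooted spanning tree of depth $\mathcal{O}(r\log n)$, and its nodes know their tree edges and their distance from $X$.
\end{lemma}

\section{A Distributed Solver for One Cluster}

We first treat a right-hand side supported on a set $X\subseteq\mathbb{V}$. The parameters are
\[
J=C_1L^3,\quad a=\frac1{C_2kL^6},\quad d=C_3kL^8,\quad m=7L,\quad K=2^{\lceil\log_2(md)\rceil},\quad\rho=C_4KL^3,\quad\xi=2^{-C_5L^2}.
\]
Here $C_1,\dots,C_5$ are large absolute integers, chosen in this order. Since $K=\mathcal{O}(kL^9)$ and $k\le\sigma^{-1/4}$, a large $L_0$ ensures $K\le1/\sigma$. We use the shrinking neighborhoods
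\[
B_j=\Nb_{2\rho(J-j)}(X),\qquad j=0,\dots,J.
\]

\begin{theorem}\label{thm:cluster}
Suppose that $\A$ has a $(k,\eta)$-completion on $B_0$. Suppose also that the nodes of $B_0$ know their distance from $X$ and have a rooted spanning tree of depth $H$. Let $\bm{b}_X$ be supported on $X$, with $\|\bm{b}_X\|\le1$. With probability at least $1-\sigma$, Algorithm~\ref{alg:cluster} returns a vector $\bm{x}_X$ supported on $B_0$ such that $\|\A\bm{x}_X-\bm{b}_X\|\le2\sigma$. It takes $\mathcal{O}(L^3(H+KL^3))$ rounds and uses only edges inside $B_0$.
\end{theorem}

\subsection{Cleared Cells \& Local Polynomial Bounds}

\begin{definition}
A cell with center $z$ is \emph{cleared on} $B\subseteq\mathbb{V}$ if there is a polynomial $r$ of degree less than $K$ such that
\[
\|\I-(z\I-\A)r(\A)\|_B\le\sigma,\qquad\|r(\A)\|_B\le\frac1{4\sigma}.
\]
\end{definition}

A cell cleared on $B$ is cleared on every subset of $B$. Every cell with $|z|>4$ is cleared on $\mathbb{V}$ by $r(\lambda)=\sum_{i<m}\lambda^i/z^{i+1}$. A cleared cell may contain eigenvalues of $\A$. Nevertheless, well inside $B$ the matrix behaves as though it did not.

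\begin{lemma}\label{lem:local}
Let $E$ be a region, and suppose that all other cells are cleared on $B$. If $\Nb_\rho(U)\subseteq B$, then
\[
\|p(\A)\|_U\le\sigma^{-3}\|p\|_E\qquad\text{whenever }\deg p\le K.
\]
\end{lemma}

\begin{proof}
Let $\alpha(N,U)$ be the supremum of $\|p(\A)\|_U$ over $\deg p\le N$ and $\|p\|_E\le1$. Let $\Gamma=2^{\mathcal{O}(L^2)}$ bound the factor in Lemma~\ref{lem:split} for all $N\le K$. Choose an integer $\mu=\mathcal{O}(L^2)$ with $2^{-\mu}\Gamma\le\sigma^8$.

For each cell $Q$ not in $E$, let $r_Q$ be a polynomial that clears it. For $w\in Q$ put
\[
\bm{S}_Q(w)=\I-(w\I-\A)r_Q(\A),\qquad\bm{R}_Q(w)=r_Q(\A)\sum_{i<\mu}\bm{S}_Q(w)^i .
\]
Then $\|\bm{S}_Q(w)\|_B\le\sigma+\frac14\le\frac12$, and
\begin{equation}\label{eq:res}
(w\I-\A)\bm{R}_Q(w)=\I-\bm{S}_Q(w)^\mu .
\end{equation}
Both $\bm{R}_Q$ and $\bm{S}_Q^\mu$ are polynomials in $w$ and $\A$, of degree at most $\mu K$ in $\A$. Call $U$ \emph{deep} if $\Nb_{2\mu K}(U)\subseteq B$. For deep $U$, inequality~\eqref{eq:sub} gives
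\begin{equation}\label{eq:deep}
\|\bm{R}_Q\|_U\le\frac1{2\sigma},\qquad\|\bm{S}_Q^\mu\|_U\le2^{-\mu},\qquad\|\bm{R}_Q\bm{S}_{Q'}^\mu\|_U\le\frac{2^{-\mu}}{2\sigma}.
\end{equation}
Orient $\partial E$ as the sum of the boundaries of the cells of $E$. On each side in $\partial E$, let $\bm{R}(w)$ and $\bm{S}(w)$ be the matrices of the adjacent cell outside $E$.

\claim{1} If $U$ is deep, then $\bm{Z}=\I-\frac1{2\pi i}\oint_{\partial E}\bm{R}(w)\,dw$ satisfies $\|\bm{Z}\|_U\le C\sigma^{-2}2^{-\mu}$.

Consider the box formed by the cells whose centers have real and imaginary parts in $[-6,6]$. Add the identities $\oint_{\partial Q}\bm{R}_Q(w)\,dw=0$ over its cells outside $E$. The sides on $\partial E$ contribute $-\oint_{\partial E}\bm{R}$. A side shared by two cells $Q,Q'$ outside $E$ contributes the integral of
\[
\bm{R}_Q-\bm{R}_{Q'}=\bm{R}_Q\bm{S}_{Q'}^\mu-\bm{R}_{Q'}\bm{S}_Q^\mu ,
\]
where the equality follows from~\eqref{eq:res} and commutativity. On the boundary of the box,
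\[
\bm{R}_Q=(w\I-\A)^{-1}-(w\I-\A)^{-1}\bm{S}_Q^\mu .
\]
There the resolvent has norm at most one, and its integral is $2\pi i\,\I$. The sides have total length at most $C/\sigma$, so~\eqref{eq:deep} proves the claim.

\claim{2} If $U$ is deep and $N\le K$, then $\alpha(N,U)\le C\sigma^{-2}+C\sigma^{-4}2^{-\mu}\alpha(N,\Nb_{\mu K}(U))$.

Let $\deg p\le N$ and $\|p\|_E\le1$, and put $p_w(\lambda)=p[w,\lambda]$. Then $p(\A)=p(w)\I-p_w(\A)(w\I-\A)$. Multiply by $\bm{R}(w)$, use~\eqref{eq:res}, and integrate over $\partial E$. The term $p_w(\A)$ is a polynomial in $w$, so its integral vanishes. This leaves
\[
p(\A)=p(\A)\bm{Z}+\frac1{2\pi i}\oint_{\partial E}\big(p(w)\bm{R}(w)+p_w(\A)\bm{S}(w)^\mu\big)\,dw .
\]
By Lemma~\ref{lem:markov}(b), $\|p_w\|_E\le4\sigma^{-3}$. The matrix $\bm{Z}$ is a polynomial in $\A$ of degree at most $\mu K$. The claim now follows from~\eqref{eq:sub}, \eqref{eq:deep} and Claim~1.

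\claim{3} If $2^i\le K$ and $\Nb_{3i\mu K}(U)\subseteq B$, then $\alpha(2^i,U)\le\sigma^{-3}$.

For $i=0$, Lemma~\ref{lem:markov}(a) gives $\alpha(1,U)\le1+12/\sigma$. Let $i\ge1$, so that $U$ is deep. Lemma~\ref{lem:split}, inequality~\eqref{eq:sub} and the induction hypothesis give
\[
\alpha(2^i,\Nb_{\mu K}(U))\le\Gamma\,\alpha(2^{i-1},\Nb_{\mu K+K}(U))^2\le\Gamma\sigma^{-6}.
\]
By Claim~2, $\alpha(2^i,U)\le C\sigma^{-2}+C\sigma^{-10}2^{-\mu}\Gamma\le\sigma^{-3}$.

\smallskip
Finally, $\log_2K\le L$, and $3L\mu K\le\rho$ when $C_4$ is large. Claim~3 with $2^i=K$ proves the lemma.
\end{proof}

\subsection{The Cluster Solver}

Let $\phi_0=1,\phi_1,\dots$ be the orthonormal polynomials of $\nu_E$, with positive leading coefficients. They satisfy
\begin{equation}\label{eq:rec}
\lambda\phi_i(\lambda)=\sum_{l\le i+1}h_{li}\phi_l(\lambda),\qquad|h_{li}|\le5,\quad h_{i+1,i}>0 .
\end{equation}
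The coefficients depend only on $E$, so any node that knows $E$ can compute them. Algorithm~\ref{alg:basis} applies this recurrence to a vector. The operation $\operatorname{round}$ replaces real and imaginary parts by the nearest multiples of $\sigma\xi$. It preserves zero entries and changes a vector by at most $\xi$ in norm.

\begin{algorithm}[h]
\caption{$\text{Basis}(E,\bm{u})$}\label{alg:basis}
\begin{algorithmic}
\State $\bm{q}_0=\operatorname{round}(\bm{u})$
\For{$i=0$ to $K-1$}
\State Each node sends its entry of $\bm{q}_i$ to its neighbors.
\State $\bm{q}_{i+1}=\operatorname{round}\big((\A\bm{q}_i-\sum_{l\le i}h_{li}\bm{q}_l)/h_{i+1,i}\big)$
\EndFor
\State \textbf{return} $\bm{q}_0,\dots,\bm{q}_K$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:basis}
Suppose that all cells outside the region $E$ are cleared on $B_j$, and that $\bm{u}$ is supported on $B_{j+1}$ with $\|\bm{u}\|\le\sqrt n$. Then $\|\bm{q}_i-\phi_i(\A)\bm{u}\|\le\sigma^{-11}\xi$ for all $i\le K$, and each transmitted number has $\mathcal{O}(L^2)$ bits.
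\end{lemma}

The proof is in the Appendix.

We next attach two \emph{test polynomials} to the center $z$ of each cell of $E$. They depend only on $E$ and $z$, with all ties broken by a fixed rule. Let $w=w(z)$ be a point nearest to $z$ among those with $\Phi^E_d(w)\ge2$. The polynomial $\lambda/5$ shows that such a point exists and that $|w-z|\le10$. Choose $P$ of degree at most $d$ with $P(w)=1$ and $\|P\|_E\le\frac12$, and put
\begin{equation}\label{eq:test}
t(\lambda)=\frac{1-P(\lambda)}{w-\lambda},\qquad s_z(\lambda)=\Big(\frac{t(\lambda)}{t(z)}\Big)^m,\qquad r_z(\lambda)=\frac{1-s_z(\lambda)}{z-\lambda}.
\end{equation}
On $E$ we have $\frac12\le|(w-\lambda)t(\lambda)|\le\frac32$, so $t(z)\ne0$. Hence $s_z$ and $r_z$ are polynomials of degree less than $K$, and $s_z=1-(z-\lambda)r_z$. Lemma~\ref{lem:markov}(a) gives $\dist(w,E)\ge\sigma^3/3$. Together with Lemma~\ref{lem:markov}(b), this yields
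\begin{equation}\label{eq:size}
\|s_z\|_E,\ \|r_z\|_E\le2^{\mathcal{O}(L^2)} .
\end{equation}
The same bound holds for their coefficients in the basis $\phi_0,\dots,\phi_K$.

Algorithm~\ref{alg:cluster} tests all cells at once from $\mathcal{O}(KL)$ sums. It never forms the Gram matrix of the basis, whose $K^2$ entries would take too long to communicate.

\begin{algorithm}[h]
\caption{$\text{ClusterSolve}(X,\bm{b}_X)$, run by the nodes of $B_0$}\label{alg:cluster}
\begin{algorithmic}
\State Let $E_0$ consist of all cells whose centers have modulus at most $4$.
\For{$j=0$ to $J-1$}
\State \textbf{Part One: Probing}
\For{$l=1$ to $10L$}
\State Draw fresh independent signs $\bm{u}_l$ on $B_{j+1}$ and $\bm{y}_l$ on $B_0$, with zeros elsewhere.
\State $(\bm{q}_{l,0},\dots,\bm{q}_{l,K})=\text{Basis}(E_j,\bm{u}_l)$
\EndFor
\State Compute all sums $\theta_{l,i}=\bm{y}_l^{\mathsf T}\bm{q}_{l,i}$ on the tree, and broadcast them.
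\State \textbf{Part Two: Removing cells} (no communication)
\State For $f=\sum_ic_i\phi_i$ in the basis of $E_j$, define $\est(f)=\max_l|\sum_ic_i\theta_{l,i}|$.
\State Obtain $E_{j+1}$ from $E_j$ by removing each cell with $\est(s_z)\le\frac\sigma{2n}$ and $\est(r_z)\le\frac1{8n\sigma}$.
\If{the cell with center $0$ was removed}
\State Write $r_0=\sum_ic_i\phi_i$, and compute $(\bm{q}_0,\dots,\bm{q}_K)=\text{Basis}(E_j,\bm{b}_X)$.
\State \textbf{return} $\bm{x}_X=-\sum_ic_i\bm{q}_i$
\EndIf
\EndFor
\State \textbf{return} $\bm{x}_X=\bm{0}$
\end{algorithmic}
\end{algorithm}

\textbf{Analysis of Algorithm~\ref{alg:cluster}:} All nodes of $B_0$ receive the same sums, so they agree on the regions. Any number longer than Lemma~\ref{lem:basis} allows is truncated, which can happen only in the failure event of the next lemma. Let $\A'$ be the completion in Theorem~\ref{thm:cluster}, and define
\[
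\Sigma=\Lambda_{\eta/2}(\A'),\qquad\delta(z)=\dist(z,\Sigma),\qquad S=\{z:\delta(z)\le\eta/2\}.
\]
Then $S\subseteq\Lambda_\eta(\A')\subseteq\mathbb{D}(0,2)$. These objects occur only in the analysis.

\begin{lemma}\label{lem:test}
With probability at least $1-\sigma$, the following hold in every stage $j$ that is executed.
\begin{enumerate}
\item[(a)] Each cell removed in stage $j$ is cleared on $B_{j+1}$ by its polynomial $r_z$.
\item[(b)] Each cell of $E_j$ whose center satisfies $|w(z)-z|\le\delta(z)/10$ is removed.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (a) held in all earlier stages, and condition on those stages. All cells outside $E_j$ are then cleared on $B_j$. For a test polynomial $f$, let $\bm{Y}$ consist of the columns of $f(\A)$ indexed by $B_{j+1}$. Its nonzero rows lie in $B_0$. By Lemma~\ref{lem:basis} and~\eqref{eq:size}, if $C_5$ is large then $\est(f)$ is within $\sigma^2$ of $\max_l|\bm{y}_l^{\mathsf T}\bm{Y}\bm{u}_l|$.

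Each term in this maximum is at most $n\|\bm{Y}\|$. For a lower bound, pick an entry with $|\bm{Y}_{vv'}|\ge\|\bm{Y}\|/n$. For complex numbers $\gamma$ and $\gamma'$, at least one of $|\gamma'\pm\gamma|$ is at least $|\gamma|$. Apply this first to the sign $[\bm{u}_l]_{v'}$ and then to the sign $[\bm{y}_l]_v$. It shows that $|\bm{y}_l^{\mathsf T}\bm{Y}\bm{u}_l|\ge|\bm{Y}_{vv'}|$ with probability at least $\frac14$. Therefore
\begin{equation}\label{eq:est}
\tfrac1n\|f(\A)\|_{B_{j+1}}-\sigma^2\le\est(f)\le n\|f(\A)\|_{B_{j+1}}+\sigma^2 ,
\end{equation}
except with probability $(3/4)^{10L}\le\sigma^4$. There are at most $200J\sigma^{-2}$ tests in total, so the overall failure probability is at most $\sigma$. The left inequality in~\eqref{eq:est} gives (a).

For (b), write $w=w(z)$. Since $w\ne z$, the hypothesis gives $\delta(z)>0$ and $\delta(w)\ge9|w-z|$. Outside $\Sigma$ the resolvent of $\A'$ has norm at most $2/\eta$. Cauchy's estimate for its derivatives at $w$ gives
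\[
\|(w\I-\A')^{-m}\|\le\frac2\eta\,\delta(w)^{1-m}.
\]
Polynomials of degree at most $K$ in $\A$ and in $\A'$ agree on vectors supported on $B_{j+1}$. On such vectors, therefore,
\[
s_z(\A)=t(z)^{-m}(w\I-\A')^{-m}(\I-P(\A))^m,\qquad r_z(\A)=(z\I-\A')^{-1}(\I-s_z(\A)).
\]
Lemma~\ref{lem:local} gives $\|(\I-P(\A))^m\|_{B_{j+1}}\le\sigma^{-3}(3/2)^m$. Since $|t(z)|^{-1}\le2|w-z|$ and $\delta(w)\le16$,
\[
\|s_z(\A)\|_{B_{j+1}}\le\frac{2\delta(w)}{\eta\sigma^3}\Big(\frac{3|w-z|}{\delta(w)}\Big)^m\le\sigma^{-4}3^{-m}\le\sigma^2 .
\]
It follows that $\|r_z(\A)\|_{B_{j+1}}\le4/\eta$. By the right inequality in~\eqref{eq:est} and the choice of $\sigma$, the cell passes both tests.
\end{proof}

\subsection{Length of the Chain of Regions}

It remains to show that the chain $E_0\supseteq E_1\supseteq\cdots$ loses the origin within $J$ stages. Call a point $y\in E_j\setminus S$ \emph{exposed} in $E_j$ if $g_{E_j}\ge a$ somewhere on $\mathbb{D}(y,\delta(y)/100)$. In the event of Lemma~\ref{lem:test},
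\begin{equation}\label{eq:erode}
y\text{ exposed in }E_j\quad\Longrightarrow\quad E_{j+1}\cap\mathbb{D}(y,\delta(y)/100)=\emptyset .
\end{equation}
To see this, note that for large $C_3$, Lemma~\ref{lem:green} gives a point of this disc where $\Phi^{E_j}_d\ge2$. Also $\sigma\le\delta(y)/100$, because $\delta(y)>\eta/2$. So a cell of $E_j$ that meets the disc has its center $z$ within $\delta(y)/50$ of $y$. Hence $|w(z)-z|\le3\delta(y)/100\le\delta(z)/10$, and Lemma~\ref{lem:test}(b) removes the cell.

By~\eqref{eq:erode}, each stage lets a Brownian path that has reached an exposed point advance by a fixed fraction of its distance from $\Sigma$. This is one step of the walk on spheres, which Binder and Braverman~\cite{BB} showed to end after polylogarithmically many steps in planar domains. We prove the estimate we need, and then bound the effect of the points that are not exposed.

\begin{lemma}\label{lem:erosion}
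Let $E_0\supseteq\dots\supseteq E_J$ be regions satisfying~\eqref{eq:erode} for all $j<J$. Then $E_J$ does not contain the cell with center $0$.
\end{lemma}

\begin{proof}
Suppose that it does, so that $D_0=\mathbb{D}(0,\sigma/2)$ lies in every $E_j$. The regions are fixed throughout this proof. Let $W_t$ be planar Brownian motion, started uniformly on $|z|=6$ unless stated otherwise. Let $\tau_S$ and $\tau_j$ be its hitting times of $S$ and $E_j$. Let $\mathcal{H}$ be the event that it hits $D_0$ before $S$, and let $h(y)$ be the probability of this event when it starts from $y$.

There is a polynomial $p$ of degree at most $k$ with $p(0)=1$ and $\|p\|_S\le\frac12$. Hence $g_S(0)\ge(\ln2)/k$. In particular, $0$ lies in the unbounded component $\Omega$ of $\mathbb{C}\setminus S$. For $\zeta\in\Sigma$, the Bernstein--Walsh inequality on $\mathbb{D}(\zeta,\eta/2)$ gives $|\zeta|\ge2^{1/k}\eta/2$. Thus $\dist(0,S)\ge\eta/(3k)>\sigma$.

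Let $G$ be the Green function of $\Omega\cup\{\infty\}$ with singularity $\ln(1/|y|)$ at $0$, extended by zero outside $\Omega$. It is subharmonic on $\mathbb{C}\setminus\{0\}$. By symmetry of Green functions, $G(\infty)=g_S(0)$.

\claim{1} We have $h\le G/\ln2$ and $\Pr(\mathcal{H})\ge c/(kL)$.

The domain $\Omega$ contains $\mathbb{D}(0,\sigma)$ and lies in the exterior of a disc $\mathbb{D}(\zeta,\eta/2)$ with $|\zeta|\le 2$. Comparison with the Green functions of these two domains gives $\ln2\le G\le CL$ on $\partial D_0$. By the maximum principle, $h\le G/\ln2$ everywhere, and $h\ge G/(CL)$ outside $D_0$. The mean of $G$ on $|z|=6$ is $G(\infty)\ge(\ln2)/k$.

\claim{2} Let $Z=\int_0^{\tau_S}\delta(W_t)^{-2}\,\mathbf{1}[\delta(W_t)\le8]\,dt$. From every starting point, the expectation of $Z$ is at most $CL^2$. Consequently,
\begin{equation}\label{eq:occ}
\int_{\{\eta/2<\delta\le8\}}G(x)\,\delta(x)^{-2}\,dx\le CL^2,
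\end{equation}
where $dx$ denotes area.

Fix $r\in[\eta/2,8]$. Whenever no trial is running and the path is at a point $y\notin S$ with $r\le\delta(y)\le2r$, begin a trial. Choose a point $\zeta\in\Sigma$ nearest to $y$. End the trial when the path hits $\mathbb{D}(\zeta,\eta/2)\subseteq S$ or leaves $\mathbb{D}(\zeta,4r)$. The expected duration is at most $8r^2$, and the first outcome has probability
\[
\frac{\ln(4r/|y-\zeta|)}{\ln(8r/\eta)}\ge\frac cL .
\]
So the expected number of trials begun before $\tau_S$ is at most $CL$. The expected time spent in $\{r\le\delta\le2r\}$ before $\tau_S$ is then at most $CLr^2$. Summing over $\mathcal{O}(L)$ dyadic values of $r$ bounds the expectation of $Z$. For a path started at $0$ and stopped at $\tau_S$, the occupation density is $G/\pi$. This gives~\eqref{eq:occ}.

\claim{3} Call $j<J$ \emph{good} if $\tau_j<\tau_S$ and $W_{\tau_j}$ is exposed in $E_j$. The probability that all $j<J$ are good is at most $\sigma$.

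For good $j$, put $\delta_j=\delta(W_{\tau_j})\le7$. Let $\tau_j'$ be the first time after $\tau_j$ at which the path is at distance $\delta_j/100$ from $W_{\tau_j}$. By~\eqref{eq:erode}, $\tau'_j\le\tau_{j+1}$, so the intervals $[\tau_j,\tau_j']$ do not overlap. Given the past up to $\tau_j$, Brownian scaling shows that $\tau_j'-\tau_j\ge(\delta_j/100)^2$ with a positive absolute probability. When this happens, either $Z$ gains at least $c$ during the interval, or $\tau_S\le\tau_j'$. The latter occurs for at most one good $j$.

By Claim~2 and the strong Markov property, the expected number of good indices $j\ge i$, given the past up to $\tau_i$, is therefore at most $CL^2$. For large $C_1$, Markov's inequality shows that a block of $C_1L^2$ consecutive indices is entirely good with conditional probability at most $\frac12$. There are $L$ disjoint blocks, and $2^{-L}=\sigma$.

\claim{4} Let $F_j$ be the set of points of $E_j\setminus S$ that are not exposed, and let $\omega=\omega_{E_j}$. Then $\int_{F_j}h\,d\omega\le CaL^2$.

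Let $y\in F_j$ and $r=\delta(y)/100$. Since $g_{E_j}(y)=0$, Jensen's formula shows that the mean of $g_{E_j}$ on $\partial\mathbb{D}(y,r)$ is $\int_0^r\omega(\mathbb{D}(y,t))\,dt/t$. This mean is at most $a$, so
\[
\omega\big(\mathbb{D}(y,\delta(y)/200)\big)\le a/\ln2\le2a .
\]
For $x\in\mathbb{C}$, let $F(x)=\{y\in F_j:|y-x|\le\delta(y)/1000\}$. The function $\delta$ is $1$-Lipschitz, so $F(x)\subseteq\mathbb{D}(y,\delta(y)/200)$ for any $y\in F(x)$. Hence $\omega(F(x))\le2a$ for every $x$.

In particular, $F(0)$ contributes at most $2a$ to the integral. For $y\in F_j\setminus F(0)$, the disc $\mathbb{D}(y,\delta(y)/1000)$ avoids the origin. Claim~1 and the submean inequality for $G$ on this disc give
\[
h(y)\le C\int_{\{\eta/2<\delta\le8\}}G(x)\,\delta(x)^{-2}\,\mathbf{1}[y\in F(x)]\,dx .
\]
Integrate in $y$ against $\omega$, exchange the integrals, and use~\eqref{eq:occ}. This proves the claim.

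\smallskip
On $\mathcal{H}$, the path hits every $E_j$ no later than $D_0$, and hence before $S$. So either all $j<J$ are good, or for some $j$ the path first hits $E_j$ in $F_j$ and then reaches $D_0$ before $S$. The point $W_{\tau_j}$ has law $\omega_{E_j}$. The strong Markov property and the four claims give
\[
\frac c{kL}\le\Pr(\mathcal{H})\le\sigma+CJaL^2=\sigma+\frac{CC_1}{C_2kL}.
\]
This is false when $C_2$ and $L_0$ are large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
Assume the event of Lemma~\ref{lem:test}. By Lemma~\ref{lem:erosion}, some stage $j<J$ removes the cell with center $0$. By Lemma~\ref{lem:test}(a), $\|\I+\A r_0(\A)\|_{B_{j+1}}\le\sigma$, and $X\subseteq B_{j+1}$. Thus $-r_0(\A)\bm{b}_X$ has residual at most $\sigma$. By Lemma~\ref{lem:basis} and~\eqref{eq:size}, the output differs from this vector by at most $\sigma$.

A stage performs $\mathcal{O}(KL)$ products with $\A$ on numbers of $\mathcal{O}(L^2)$ bits. It also pipelines $\mathcal{O}(KL)$ such numbers up and down the tree, adding least significant bits first. So a stage takes $\mathcal{O}(H+KL^3)$ rounds, and there are at most $J=\mathcal{O}(L^3)$ stages.
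\end{proof}

\section{Distributed R-Hop Solver}

We now combine the clusters to obtain the main result.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:model}, there is a randomized algorithm that stops after
\[
\mathcal{O}\Big(k\log^{20}\frac{nk}{\eta\epsilon}\Big)
\]
rounds and has the following property. If $k_\eta(\A)\le k$, then with probability at least $1-1/n$ its output satisfies $\|\A\bm{x}-\bm{b}\|\le\epsilon\|\bm{b}\|$.

The same conclusion holds under the weaker assumption that, for every node $v$, the matrix $\A$ has a $(k,\eta)$-completion on $\Nb_R(v)$. Here $R=CkL^{16}$ for a suitable absolute constant $C$, and the completion may depend on $v$.
\end{theorem}

For SDDM matrices, and more generally for positive definite ones, this gives the rate of Greenbaum's bound in the error measure of~\cite{TBJ,PS}.

\begin{corollary}\label{cor:spd}
In the setting of Section~\ref{sec:model}, let $\A=\M$ be symmetric positive definite with eigenvalues $\lambda_i$. Suppose that some polynomial $p$ of degree at most $k$ has $p(0)=1$ and $|p|\le\frac12$ on $\bigcup_i[\lambda_i-\eta,\lambda_i+\eta]$. Then in $\mathcal{O}(k\log^{20}(nk/(\eta\epsilon)))$ rounds, with probability at least $1-1/n$, the nodes compute $\bm{x}$ with
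\[
\|\bm{x}-\bm{x}^\star\|_{\M}\le\epsilon\|\bm{x}^\star\|_{\M},\qquad\text{where }\bm{x}^\star=\M^{-1}\bm{b}\text{ and }\|\bm{u}\|_{\M}^2=\bm{u}^*\M\bm{u}.
\]
\end{corollary}

\subsection{The Solver for the Whole Network}

\begin{algorithm}[h]
\caption{$\text{LocalKrylovSolve}(\A,\bm{b},k,\eta,\epsilon)$}\label{alg:main}
\begin{algorithmic}
\State Form clusters by Lemma~\ref{lem:cluster}, with $r=2\rho J$.
\State For each cluster $X$, let $\bm{b}_X$ equal $\bm{b}$ on $X$ and zero elsewhere.
\State Compute $\bm{x}_X=\text{ClusterSolve}(X,\bm{b}_X)$ for all clusters concurrently.
\State \textbf{return} $[\bm{x}]_v=\sum_X[\bm{x}_X]_v$ at each node $v$
\end{algorithmic}
\end{algorithm}

\textbf{Analysis of Algorithm~\ref{alg:main}:} The residuals of the clusters add, and each edge serves few clusters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that the clustering succeeds. Since $r=\mathcal{O}(KL^6)$, the trees have depth $H=\mathcal{O}(KL^7)=\mathcal{O}(kL^{16})$. Each set $B_0=\Nb_r(X)$ thus lies within $R$ hops of its root, and Theorem~\ref{thm:cluster} applies to it. The total failure probability is at most $1/(2n)+n\sigma\le1/n$. When nothing fails,
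\[
\|\A\bm{x}-\bm{b}\|\le\sum_X\|\A\bm{x}_X-\bm{b}_X\|\le2n\sigma\le\epsilon^2\le\epsilon\|\bm{b}\|.
\]
Each edge is used by $\mathcal{O}(\log n)$ clusters. With messages tagged by cluster, one round of all the runs takes $\mathcal{O}(\log n)$ rounds. The total is $\mathcal{O}(L\cdot L^3\cdot KL^7)=\mathcal{O}(kL^{20})$, and all nodes stop at this deadline.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spd}]
Put $\eta'=\eta/(8k^2)$. The set $\Lambda_{\eta'}(\M)$ is the union of the discs $\mathbb{D}(\lambda_i,\eta')$. By Lemma~\ref{lem:markov}(a), $|p^2|\le e^{1/2}/4<\frac12$ on this set. So $k_{\eta'}(\M)\le2k$. Since $p(0)=1$, every $\lambda_i$ exceeds $\eta$. Hence $\|\bm{x}-\bm{x}^\star\|_{\M}\le\|\M\bm{x}-\bm{b}\|/\sqrt\eta$, while $\|\bm{x}^\star\|_{\M}\ge\|\bm{b}\|$. Apply Theorem~\ref{thm:main} with parameters $2k$, $\eta'$ and $\epsilon\sqrt\eta$.
\end{proof}

\subsection{Optimality \& Comparison with Krylov Methods}

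For symmetric matrices, knowing a set that contains the spectrum saves at most a polylogarithmic factor in the worst case over knowing only its degree. The lower bound below is the standard tridiagonal argument~\cite{NY,AS}.

\begin{proposition}\label{prop:lower}
Let $\Lambda\subset[-1,1]\setminus\{0\}$ be a nonempty finite union of closed intervals of length at least $2\eta$. Let $k$ be the least degree of a polynomial with $p(0)=1$ and $\|p\|_\Lambda\le\frac12$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main}, with parameters $2k$, $\eta/(8k^2)$ and $\epsilon$, has the guarantee of Theorem~\ref{thm:main} for every real symmetric matrix with spectrum in $\Lambda$. It takes $\mathcal{O}(k\log^{20}(nk/(\eta\epsilon)))$ rounds.
\item[(b)] Any algorithm that reaches relative residual $\frac12$ with probability greater than $\frac12$ on all such systems on paths needs at least $k-1$ rounds. This holds even if messages are unbounded and every node knows the matrix.
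\end{enumerate}
\end{proposition}

A Krylov method applies one polynomial to the whole network, whereas each of our clusters chooses its own. This can make a large difference.

\begin{proposition}\label{prop:sep}
For every even $n$ there is an SDDM matrix $\M$ on the $n$-node path, with $\|\M\|\le1$, for which the following hold.
\begin{enumerate}
\item[(a)] For suitable $k$ and $\eta$, Algorithm~\ref{alg:main} has the guarantee of Theorem~\ref{thm:main} and takes $\operatorname{polylog}(n/\epsilon)$ rounds.
\item[(b)] For some unit vector $\bm{b}$ and all $j<\sqrt{n/12}$, every $\bm{x}\in\operatorname{span}\{\bm{b},\M\bm{b},\dots,\M^{j-1}\bm{b}\}$ has $\|\M\bm{x}-\bm{b}\|>\frac12$.
\end{enumerate}
\end{proposition}

Both propositions are proved in the Appendix.

\section{Discussion \& Conclusions}

The global inner products that Tutunov, Bou Ammar and Jadbabaie~\cite{TBJ} identified as the obstacle to decentralizing CG are not needed for its spectral convergence bound, up to a polylogarithmic factor. The same is true of the pseudospectral bound for GMRES. Neither diagonal dominance nor symmetry is required.

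For positive definite matrices and small enough $\eta$, one can always take $k=\mathcal{O}(\sqrt\kappa)$. So our round bound is within a polylogarithmic factor of that of Chebyshev iteration, and is much smaller when $k\ll\sqrt\kappa$. The bound of~\cite{TBJ} is linear in $\kappa$, although it also charges for local arithmetic. CG with sums over a spanning tree costs about $kD$ rounds. Running CG separately on each of our clusters would remove $D$, but would cost about $k^2$ rounds, since every iteration would cross a cluster. The Laplacian solvers of~\cite{FGL,ALH} remain preferable when $k$ is large, and ours is preferable when $k$ is much smaller than the diameter.

Several ingredients have precedents. Saad~\cite{Saad} used polynomials orthogonal over an estimate of the spectrum. Golub and Kent~\cite{GK} refined such estimates from modified moments. Excluding discs on which the resolvent is bounded is a familiar device in the computation of pseudospectra~\cite{TE}. The link between polynomial approximation and the locality of an inverse goes back to Demko, Moss and Smith~\cite{DMS}. The additions here are the local bound of Lemma~\ref{lem:local}, the test of all cells from nearly linearly many sums, and the bound on the number of stages.

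The result has limits. The exponent $20$ has not been optimized and local computation is not counted, so we make no claim of practical efficiency. We match the bound given by $k_\eta$, and CG or GMRES can beat that bound on a particular system. Our lower bound covers symmetric matrices only. Finally, $k$ is an input. If it is unknown, the nodes can try $k=1,2,4,\dots$ in turn. Each run with $k\ge k_\eta(\A)$ succeeds with probability at least $1-1/n$, but we give no local rule for recognizing that this point has been reached.

\begin{thebibliography}{99}
\bibitem{ALH} I.~Anagnostides, C.~Lenzen, B.~Haeupler, G.~Zuzic, and T.~Gouleakis. Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts. arXiv:2109.05151, 2021.
\bibitem{AS} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. In \emph{NIPS}, 2015.
\bibitem{BB} I.~Binder and M.~Braverman. The rate of convergence of the walk on spheres algorithm. \emph{Geom. Funct. Anal.}, 22, 2012.
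\bibitem{Car} E.~Carson. The adaptive $s$-step conjugate gradient method. arXiv:1701.03989, 2017.
\bibitem{CG} A.~T. Chronopoulos and C.~W. Gear. $s$-step iterative methods for symmetric linear systems. \emph{J. Comput. Appl. Math.}, 25, 1989.
\bibitem{DMS} S.~Demko, W.~F. Moss, and P.~W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43, 1984.
\bibitem{DTT} T.~A. Driscoll, K.-C. Toh, and L.~N. Trefethen. From potential theory to matrix iterations in six steps. \emph{SIAM Rev.}, 40, 1998.
\bibitem{FGL} S.~Forster, G.~Goranci, Y.~P. Liu, R.~Peng, X.~Sun, and M.~Ye. Minor sparsifiers and the distributed Laplacian paradigm. In \emph{FOCS}, 2021.
\bibitem{GK} G.~H. Golub and M.~D. Kent. Estimates of eigenvalues for iterative methods. \emph{Math. Comp.}, 53, 1989.
\bibitem{Gre} A.~Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. \emph{Linear Algebra Appl.}, 113, 1989.
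\bibitem{Man} T.~A. Manteuffel. Adaptive procedure for estimating parameters for the nonsymmetric Tchebychev iteration. \emph{Numer. Math.}, 31, 1978.
\bibitem{MPVX} G.~L. Miller, R.~Peng, A.~Vladu, and S.~C. Xu. Improved parallel algorithms for spanners and hopsets. In \emph{SPAA}, 2015.
\bibitem{MPX} G.~L. Miller, R.~Peng, and S.~C. Xu. Parallel graph decompositions using random shifts. In \emph{SPAA}, 2013.
\bibitem{MMS} C.~Musco, C.~Musco, and A.~Sidford. Stability of the Lanczos method for matrix function approximation. In \emph{SODA}, 2018.
\bibitem{NRT} N.~M. Nachtigal, L.~Reichel, and L.~N. Trefethen. A hybrid GMRES algorithm for nonsymmetric linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 13, 1992.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{PS} R.~Peng and D.~A. Spielman. An efficient parallel solver for SDD linear systems. In \emph{STOC}, 2014.
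\bibitem{PoS} S.~C. Port and C.~J. Stone. \emph{Brownian Motion and Classical Potential Theory}. Academic Press, 1978.
\bibitem{Ran} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Saad} Y.~Saad. Least squares polynomials in the complex plane and their use for solving nonsymmetric linear systems. \emph{SIAM J. Numer. Anal.}, 24, 1987.
\bibitem{TE} L.~N. Trefethen and M.~Embree. \emph{Spectra and Pseudospectra}. Princeton University Press, 2005.
\bibitem{TBJ} R.~Tutunov, H.~Bou Ammar, and A.~Jadbabaie. A fast distributed solver for symmetric diagonally dominant linear equations. arXiv:1502.03158, 2015.
\bibitem{XAD} Z.~Xu, J.~J. Alonso, and E.~Darve. A numerically stable communication-avoiding $s$-step GMRES algorithm. arXiv:2303.08953, 2023.
\bibitem{Yul} R.~S. Yulmukhametov. Approximation of subharmonic functions. \emph{Anal. Math.}, 11, 1985.
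\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
Markov's inequality states that $\|p'\|_I\le(2N^2/\ell)\|p\|_I$ on a segment $I$ of length $\ell$. Every point of $E$ lies on a segment of length $\sigma$ inside $E$. So $\|p^{(i)}\|_E\le\beta^i\|p\|_E$ for all $i$. Taylor's formula at $z\in E$ gives
\[
|p(w)-p(z)|\le(e^{\beta|w-z|}-1)\|p\|_E .
\]
This proves (a), and it proves (b) when $|w-z|\le1/\beta$. For larger distances, (b) follows from $|p(z)-p(w)|\le2\|p\|_E$. The same argument proves (a) for intervals.

For (c), take a point where $|p|=\|p\|_E$. In its cell, $|p|\ge\|p\|_E/2$ within distance $1/(2\beta)$ of that point. This set has area at least $\pi/(16\beta^2)$, and $E$ has area at most $25\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Assume $p\ne0$, and put $\ell=\ln(N/\sigma)$. Add zeros at infinity so that $p$ has exactly $2N$ zeros on the Riemann sphere. In terms of the chordal metric
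\[
\chi(z,\zeta)=\frac{|z-\zeta|}{\sqrt{1+|z|^2}\sqrt{1+|\zeta|^2}}\le 1,
\]
we have $|p(z)|=\text{const}\cdot(1+|z|^2)^N\prod_\zeta\chi(z,\zeta)$.

Divide each cell of $E$ into squares of side $\sigma'=\sigma/(8N^2)$. By comparing areas, each square contains a point at distance at least $\sigma'/(4\sqrt N)$ from all zeros. Let $T$ contain one such point from each square. Then $|T|\le e^{C\ell}$, and the points of $T$ have chordal distance at least $\gamma=e^{-C\ell}$ from all zeros. By Lemma~\ref{lem:markov}(a),
\begin{equation}\label{eq:net}
\|q\|_E\le2\max_T|q|\qquad\text{whenever }\deg q\le N.
\end{equation}

Match the zeros into pairs $(\zeta_i,\zeta_i')$ by repeatedly removing a closest remaining pair in the metric $\chi$. Call $\chi(\zeta_i,\zeta_i')$ the length of the pair. Fix $z\in T$ and put
\[
X_i=\ln\chi(z,\zeta_i)-\ln\chi(z,\zeta_i').
\]
Let $r_i\ge\gamma$ be the chordal distance from $z$ to the nearer member of the pair. Then $|X_i|\le C\ell$ and $|X_i|\le\chi(\zeta_i,\zeta_i')/r_i$. We claim that $\sum_iX_i^2\le C\ell^3$.

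Pairs of length at most $\gamma/N$ contribute at most one in total. The others fall into $\mathcal{O}(\ell)$ classes, with lengths in dyadic ranges $(s,2s]$. By the greedy rule, the zeros in one class are more than $s$ apart from each other. So at most $C(1+r/s)^2$ of them lie within distance $r$ of $z$. Within a class, the $\mathcal{O}(1)$ pairs with $r_i\le s$ contribute $\mathcal{O}(\ell^2)$. For $j\ge0$, the $\mathcal{O}(4^j)$ pairs with $2^js<r_i\le2^{j+1}s$ contribute $\mathcal{O}(4^{-j})$ each. Only $\mathcal{O}(\ell)$ values of $j$ occur. This proves the claim.

Independently for each pair, give a random member to $p_1$ and the other to $p_2$. Choose the constant factors so that $p=p_1p_2$ and $\ln|p_1(z)/p_2(z)|=\sum_i\pm X_i$. By Hoeffding's inequality and a union bound over $T$, some assignment has $|\sum_i\pm X_i|\le C\ell^2$ at every $z\in T$. For this assignment, $|p_1|^2$ and $|p_2|^2$ are at most $e^{C\ell^2}|p|$ on $T$. Inequality~\eqref{eq:net} completes the proof.
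\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Each node $v'$ draws an exponential random variable $\Delta_{v'}$ of mean $r$. Node $v$ joins the $v'$ that minimizes $\dist(v,v')-\Delta_{v'}$. With high probability all shifts are $\mathcal{O}(r\log n)$. Each cluster then has a shortest-path tree of that depth~\cite{MPX}. The partition is found by breadth-first searches with delayed starts. Ties between integer arrival times are broken by the fractional parts of the shifts, of which $\mathcal{O}(\log n)$ bits suffice with high probability.

By~\cite{MPVX}, a ball of radius $r$ meets $i$ or more clusters with probability at most $(1-e^{-2})^{i-1}$. So with high probability every such ball meets $\mathcal{O}(\log n)$ clusters. Now extend each tree by $r$ steps of breadth-first search from its cluster. At most $\mathcal{O}(\log n)$ searches use any edge, so this takes $\mathcal{O}(r\log n)$ rounds.
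\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
Let $\bm{f}_i$ be the error made in rounding $\bm{q}_i$. It has norm at most $\xi$ and is supported on $U=\Nb_K(B_{j+1})$. Since $\Nb_\rho(U)\subseteq B_j$, Lemma~\ref{lem:local} applies to $U$. The computed vectors satisfy $\bm{q}_0=\bm{u}+\bm{f}_0$ and
\begin{equation}\label{eq:pert}
\A\bm{q}_i+h_{i+1,i}\bm{f}_{i+1}=\sum_{l\le i+1}h_{li}\bm{q}_l .
\end{equation}
Taking divided differences in~\eqref{eq:rec} gives $\lambda\phi_i[\lambda,w]+\phi_i(w)=\sum_lh_{li}\phi_l[\lambda,w]$. Define
\[
\psi_{i,t}(\lambda)=\int\phi_i[\lambda,w]\,\overline{\phi_t(w)}\,d\nu_E(w),
\]
which vanishes for $t\ge i$. By orthonormality, $\lambda\psi_{i,t}+\mathbf{1}[i=t]=\sum_lh_{li}\psi_{l,t}$. The unique solution of~\eqref{eq:pert} is therefore
\[
\bm{q}_i=\phi_i(\A)(\bm{u}+\bm{f}_0)+\sum_{t<i}h_{t+1,t}\,\psi_{i,t}(\A)\bm{f}_{t+1}.
\]
Lemma~\ref{lem:markov} and $K\le1/\sigma$ give $\|\phi_i\|_E\le80\sigma^{-3}$ and $\|\psi_{i,t}\|_E\le320\sigma^{-6}$. By Lemma~\ref{lem:local}, the error is at most $CK\sigma^{-9}\xi\le\sigma^{-11}\xi$, and $\|\bm{q}_i\|\le\sigma^{-7}$. The real and imaginary parts of the entries are multiples of $\sigma\xi$, so they have $\mathcal{O}(L^2)$ bits.
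\end{proof}

The two remaining proofs use the following consequence of Sion's minimax theorem. For compact $\Lambda\subset\mathbb{R}$,
\begin{equation}\label{eq:minimax}
\min_p\|p\|_\Lambda^2=\max_\pi\min_p\int|p|^2\,d\pi .
\end{equation}
Here $p$ ranges over polynomials of degree at most $j$ with $p(0)=1$, and $\pi$ ranges over probability measures on $\Lambda$. Only finitely many moments of $\pi$ matter. By Carath\'eodory's theorem, the maximum is thus attained by a finitely supported measure.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
As in Corollary~\ref{cor:spd}, Lemma~\ref{lem:markov}(a) applied to $p^2$ gives $k_{\eta/(8k^2)}(\A)\le2k$. This proves (a).

For (b), suppose that $T$ rounds suffice and $T+1<k$. By~\eqref{eq:minimax}, some finitely supported $\pi$ on $\Lambda$ has $\int|p|^2d\pi>\frac14$ whenever $p(0)=1$ and $\deg p\le T+1$. Let $\A$ be the Jacobi matrix of $\pi$. It is symmetric and tridiagonal, with nonzero entries next to the diagonal. Its spectrum lies in $\Lambda$, and $\|p(\A)\bm{e}_1\|^2=\int|p|^2d\pi$ for every polynomial $p$.

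Run the algorithm on $\bm{b}=\bm{e}_1$ and on $\bm{b}=-\bm{e}_1$ with the same random bits. For some choice of these bits both runs succeed, with outputs $\bm{x}^+$ and $\bm{x}^-$. The outputs agree at distance greater than $T$ from the first node. So $\bm{x}=(\bm{x}^+-\bm{x}^-)/2$ is supported on the first $T+1$ nodes, and hence equals $q(\A)\bm{e}_1$ for some $q$ of degree at most $T$. Also $\|\bm{e}_1-\A\bm{x}\|\le\frac12$. The polynomial $p=1-\lambda q$ now contradicts the choice of $\pi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Let $n=2N$. Give each edge $\{2i-1,2i\}$ the weight $i$ and call it heavy. Give the other edges of the path weight one. Let $\M_0$ be the identity plus the weighted Laplacian, and put $\M=\M_0/(2N+3)$. We argue with $\M_0$, so a constant pseudospectral radius corresponds to $\eta=\Theta(1/n)$ for $\M$.

The Laplacian of the heavy edges has eigenvalues $0$ and $2,4,\dots,2N$. The rest of $\M_0$ has spectrum in $[1,3]$. By Weyl's inequalities, the spectrum of $\M_0$ lies in $I=[0,2N+3]$, and every point of $I$ is within distance $3$ of an eigenvalue.

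Suppose that $p(0)=1$, $\deg p\le j$, and $|p|\le\frac12$ on the spectrum. Markov's inequality gives
\[
\|p\|_I\le\tfrac12+\frac{3j^2}N\|p\|_I .
\]
Since $\|p\|_I\ge1$, this forces $j^2\ge N/6=n/12$. Apply~\eqref{eq:minimax} to the spectrum, with the largest integer $j<\sqrt{n/12}$. Taking $\bm{b}$ with spectral measure $\pi$ proves (b).

For (a), fix a node $v$. The heavy edges that meet $\Nb_R(v)$ have weights in an interval $[w,w']$, with $w'\le\min(N,w+R+1)$. Change all other heavy weights to $w$. This preserves the columns indexed by $\Nb_R(v)$, and the norm stays at most $2N+3$.

If $w\ge R+4$, the new spectrum lies in $[1,3]\cup[2w+1,4w+3]$. For some $j=\mathcal{O}(\log n)$, the polynomial
\[
\Big(1-\frac\lambda2\Big)^3\Big(1-\frac\lambda{3w+2}\Big)^j
\]
has modulus at most $\frac12$ within distance $\frac12$ of this set. Indeed, near the first interval the two bases have moduli at most $\frac34$ and $1$. Near the second they have moduli at most $3w$ and $\frac12$.

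If $w<R+4$, the new spectrum lies in $[1,4R+13]$. A scaled Chebyshev polynomial of degree $\mathcal{O}(\sqrt R)$ equals $1$ at the origin and is bounded by $\frac14$ on this interval. By Lemma~\ref{lem:markov}(a), it is bounded by $\frac12$ within a constant distance of the interval.

So for $\eta=c/n$, the required completions exist whenever $k\ge C(\log n+\sqrt R)$. Since $R=\mathcal{O}(kL^{16})$, this holds for some $k=\mathcal{O}(\log^{16}(n/\epsilon))$. Theorem~\ref{thm:main} gives (a).
\end{proof}

\end{document}
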